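# Resolution limits of a neural field self-organizing map

Claude

*Autonomous unpublished manuscript*

**Abstract** This work determines how accurately a rectified neural field self-organizing map can respond to its stimuli, given the squared $L_2$-norm $\Lambda$ of its lateral kernel. Detorakis, Chaillet and Rougier proved stability for $\Lambda<1$. We show that $\Lambda$ acts as a number of codewords. We measure distortion by the mean squared distance between the stimulus and the weights of the responding neurons, weighted by squared activity. For uniform stimuli on the unit square and errors in the model's own 1-norm, this distortion is at least $1/(4(\Lambda+36))$ for every kernel and all feed-forward weights. Stable columnar fields attain the constant $1/4$ asymptotically. For stimuli with a bounded density in dimension at most three, the best dissipative field with $\Lambda\le n$ is asymptotically as accurate as the best $n$-point quantizer. Dissipativity is a stability condition weaker than $\Lambda<1$. Finally, for dissipative fields on the square with margin at least $\delta\le1/2$, confining all responses within a small distance $\rho$ of the stimulus costs $\Lambda\asymp\rho^{-2}+\delta^2\rho^{-6}$. For differences of Gaussians with inhibitory width $1$ and excitatory width at most $1/2$, it costs $\Lambda\asymp\rho^{-10/3}+\delta^2\rho^{-6}$.

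**Keywords** self-organizing maps, neural fields, stability margin, vector quantization, lower bounds.

## 1 Introduction

A self-organizing map (SOM) represents a stimulus by activating neurons whose feed-forward weights resemble it. In Kohonen's algorithm [1], these neurons are found by an explicit search. In the cortical model of Detorakis and Rougier [2], a neural field has to find them through lateral excitation and inhibition.

Detorakis, Chaillet and Rougier [3] proved that this model is locally exponentially stable for each stimulus when its lateral kernel $w_l$ satisfies
$$\Lambda:=\int_\Omega\int_\Omega w_l(r,r')^2\,dr'dr<1. \tag{1}$$
They proposed (1) as a guide for tuning the model. They also pointed out that their analysis neither predicts the quality of the map nor gives optimal parameters.

Here we find the best accuracy that the field's responses can have for a given $\Lambda$. Up to an additive constant, $\Lambda$ is the largest number of disjoint responses that a field can produce on neurons well matched to their stimuli. No fixed bound on $\Lambda$ is therefore compatible with arbitrarily accurate responses. Stability itself is compatible with them, and we determine its price under the weaker requirement of dissipativity. On a square sheet, dissipative Gaussian kernels of the type simulated in [3] turn out to be polynomially more expensive than columnar ones.

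Resource trade-offs are known for related networks. Lynch, Musco and Parter [4] relate the number of inhibitory neurons to the convergence time of spiking winner-take-all circuits. Battista and Monasson [5] relate the number of maps stored in an attractor network to their resolution. To our knowledge, the optimal dependence of accuracy on $\Lambda$ has not been determined before. Our columnar fields are winner-take-all circuits between groups of neurons, a known mechanism [6]. Our comparison with quantizers uses a determinant argument of Frenkel and Weiner [7] from quantum information theory.

Section 2 sets out the model and the measures of accuracy. Section 3 states the general bounds, and Section 4 treats the two-dimensional map of [3]. Section 5 discusses their scope. All proofs are in Section 6.

## 2 Self-organizing neural fields

### 2.1 Neural population dynamics

Let $\Omega\subset\mathbb R^q$ be compact, connected and of positive measure, and let $S=[0,1]^m$. For a stimulus $s\in S$ and measurable feed-forward weights $w_f:\Omega\to S$, the model reads
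$$\tau\frac{\partial u}{\partial t}=-u+Wu_++I_s,\qquad I_s(r)=1-\frac{|w_f(r)-s|_p^p}{m}, \tag{2a}$$
$$\frac{\partial w_f}{\partial t}=\gamma\,(s-w_f)\,W_eu_+. \tag{2b}$$
Here $x_+=\max\{x,0\}$ and $\tau,\gamma>0$. The integral operators $W$ and $W_e$ have kernels $w_l=w_e-w_i\in L_2(\Omega^2)$ and $w_e$. We allow $p\in\{1,2\}$. The original model has $p=1$, while $p=2$ belongs to the wider class of [3, Theorem 1]. In both cases $0\le I_s\le1$.

We write $\|\cdot\|$ for the $L_2$-norm and the operator norm. The Hilbert–Schmidt norm of $W$ is $\|W\|_{HS}=\sqrt\Lambda$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

A *response* to $s$ is the activity $a=u_+$ at an equilibrium of (2a), with $w_f$ held fixed. Thus $a=(Wa+I_s)_+$, or equivalently
$$a\ge0,\qquad a-Wa\ge I_s,\qquad a-Wa=I_s\ \text{ where }a>0. \tag{3}$$
The *margin* of the kernel is $1-\sup_{\|v\|=1}\langle v,Wv\rangle$. The kernel is *dissipative* if its margin is positive. Condition (1) implies $\|W\|<1$, which implies dissipativity. The following fact is classical for finite networks [8].

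**Lemma 1.** *If the kernel is dissipative and $w_f$ is held fixed, each stimulus has exactly one response, and the corresponding equilibrium of (2a) is globally exponentially stable.*

### 2.2 Accuracy of a map

Let the stimuli have a law $\mu$ without atoms, and let $s\mapsto a_s$ be any measurable choice of responses. If $s$ is not a vertex of $S$, then $I_s>0$ and hence $a_s\ne0$. Fix a norm $|\cdot|$ on $\mathbb R^m$ and define the *response distortion* $D$ by
$$\psi_s=\frac{a_s}{\|a_s\|},\qquad D_s=\int_\Omega|w_f(r)-s|^2\psi_s(r)^2dr,\qquad D=\int_SD_s\,d\mu(s).$$

The distortion used in [3] takes the best-matching neuron, whether or not the field selects it. On a continuous sheet $\Omega=S$, it vanishes for $w_f(r)=r$ whatever the kernel. The quantity $D$ instead tests the selection made by the field. The two agree when only best-matching neurons respond.

Our benchmark is the error of the best $n$-point quantizer,
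$$Q_n=\min_{c_1,\dots,c_n\in S}\int_S\min_i|s-c_i|^2\,d\mu(s).$$
For $d>0$, we call $\mu$ *$d$-dimensional* if there is a constant $C_\mu$ such that:

- every ball of radius $t$ has mass at most $C_\mu t^d$;
- for every $n$, the support of $\mu$ lies within distance $C_\mu n^{-1/d}$ of some $n$ points of $S$.

These conditions give $Q_n\asymp n^{-2/d}$. A bounded density on $S$ has $d=m$. Uniform stimuli on a square skin patch, passed through a bi-Lipschitz receptor map, have $d=2$ for any number $m$ of receptors.

Slow learning is described by the *averaged learning rule*
$$\frac{\partial w_f}{\partial t}=\gamma\int_S(s-w_f)\,W_ea_s\,d\mu(s). \tag{4}$$

## 3 Explicit bounds on accuracy

### 3.1 Arbitrary kernels

The first result assumes neither stability nor any symmetry. It holds for all feed-forward weights, and so for the outcome of any learning rule.

**Theorem 1.** *Let $C_0=4(3p)^m$. For every kernel $w_l\in L_2(\Omega^2)$ and all weights $w_f$, there is a function $k\ge0$ with $\int_\Omega k\le\Lambda+C_0$ such that every response $a$ to every stimulus $s$ satisfies*
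$$a(r)^2\le k(r)\|a\|^2\quad\text{for almost every $r$ with }I_s(r)\ge\tfrac89. \tag{5}$$
*Consequently, if $\mu$ is $d$-dimensional, then $D\ge c(\Lambda+1)^{-2/d}$, where $c>0$ depends only on $\mu$, $p$ and the norm.*

Suppose that $N$ nonzero responses have disjoint supports, each lying where its own input is at least $8/9$. Integrating (5) gives
$$N\le\Lambda+C_0.$$
The next construction shows that the coefficient of $\Lambda$ is exact.

### 3.2 Columnar kernels

Split $\Omega$ into $n\ge2$ columns $\Omega_1,\dots,\Omega_n$ of equal measure. Let $P_n$ average a function over each column, and let $\Pi$ average it over $\Omega$. For $0<\delta<1$ and $b>0$, set
$$W_e=(1-\delta)P_n,\qquad W=(1-\delta)P_n-b\Pi. \tag{6}$$
This kernel has margin $\delta$ and
$$\Lambda=(n-1)(1-\delta)^2+(1-\delta-b)^2.$$

We call it *balanced* when $b=1-\delta$, since each neuron then has equal total excitatory and inhibitory weights. In that case $\Lambda<n-1$ and $\|W\|=1-\delta$. The proof of [3, Theorem 1] uses (1) only to bound $\|W\|$, so balanced columnar fields are also stable in the sense of that theorem.

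Give column $i$ the constant weight $c_i$. We show in Section 6.3 that every column $i$ responding to $s$ satisfies
$$|c_i-s|_p^p\le\min_j|c_j-s|_p^p+m\chi,\qquad\chi:=n\delta/b. \tag{7}$$
For distinct $c_i$ and small $\delta$, the stimuli $s=c_i$ thus produce $n$ disjoint responses in a balanced field with $\Lambda<n-1$.

### 3.3 Dissipative kernels

A field has infinitely many neurons and can interpolate between responses, so it might be expected to outperform $\Lambda$ separate columns. Asymptotically, a dissipative field with low-dimensional stimuli cannot.

**Theorem 2.** *Let $\mu$ be $d$-dimensional and let $\varepsilon>0$.*

*(i) There is $n_0$, depending only on $\varepsilon$, $\mu$, $p$ and the norm, such that the following holds for $n\ge n_0$. If the kernel is dissipative, $\Lambda\le n$, and either $d<4$ or $\|W\|\le1$, then all weights $w_f$ give*
$$D\ge(1-\varepsilon)\,Q_{\lceil(1+\varepsilon)n\rceil}.$$

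*(ii) Measure errors in $|\cdot|_p$. For every $n\ge2$, some balanced field with $n$ columns and suitable weights has $D\le Q_n+\varepsilon$.*

*(iii) Let $p=2$ and measure errors in $|\cdot|_2$. There are balanced fields with $n$ columns for which (4), restricted to weights constant on columns, is a gradient ascent. The global maximizers of its potential are equilibria with $D\le(1+o(1))Q_n$ as $n\to\infty$.*

For a density $f$ on $S$, Zador's theorem [9, Theorem 6.2] states that
$$n^{2/m}Q_n\to Z\Big(\int_S f^{m/(m+2)}\Big)^{(m+2)/m},$$
where $Z>0$ depends only on $m$ and the norm. Combining this with (i) and (ii) gives the exact asymptotics.

**Corollary 1.** *Let $\mu$ have a bounded density on $S$, and measure errors in $|\cdot|_p$. The infimum of $D$ over all weights and all kernels with $\Lambda\le n$ and $\|W\|<1$ is $(1+o(1))Q_n$. If $m\le3$, the same holds over all dissipative kernels with $\Lambda\le n$.*

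## 4 Assessment on a two-dimensional map

We now take $\Omega=S=[0,1]^2$ with uniform stimuli, as in the experiments of [3].

### 4.1 Optimal distortion

**Corollary 2.** *Let $p=1$. For every kernel and all weights,*
$$D\ge\frac1{4(\Lambda+36)}\ \text{ in the 1-norm},\qquad D\ge\frac1{2\pi(\Lambda+36)}\ \text{ in the Euclidean norm}.$$
*In the 1-norm, there are fields with $\|W\|<1$, $\Lambda\le n$ and $D\le(1+o(1))/(4n)$. Their weights are equilibria of (4) for a suitable bounded $w_e\ge0$.*

Under (1), the Euclidean response distortion therefore exceeds $0.0043$. The best-matching distortion reported in [3] is $0.0025$. For the responses of the field to be that accurate, one needs $\Lambda>27$.

For $p=2$ and Euclidean errors, the hexagon theorem gives $Q_n\sim5/(18\sqrt3\,n)$ [9]. By Corollary 1, this is also the optimum for dissipative fields with $\Lambda\le n$.

### 4.2 Cost of a margin and of Gaussian kernels

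We next use a criterion that involves no weighting. A dissipative field has *resolution $\rho$* if, for every $s\in S$, its response vanishes almost everywhere outside $\{r:|w_f(r)-s|_1\le\rho\}$.

The kernels simulated in [3] belong to the family
$$w_l(r,r')=K_e\,e^{-|r-r'|_2^2/2\sigma^2}-K_i\,e^{-|r-r'|_2^2/2},\qquad K_e,K_i>0,\quad0<\sigma\le\tfrac12. \tag{8}$$
Let $\Lambda_{\rm all}(\rho,\delta)$ be the infimum of $\Lambda$ over dissipative kernels with margin at least $\delta$ that have resolution $\rho$ for some weights. Let $\Lambda_{\rm Gauss}(\rho,\delta)$ be the same infimum restricted to (8).

**Theorem 3.** *Let $p=1$. There is $\rho_0>0$ such that, uniformly for $0<\rho\le\rho_0$ and $0\le\delta\le1/2$,*
$$\Lambda_{\rm all}(\rho,\delta)\asymp\rho^{-2}+\delta^2\rho^{-6},\qquad\Lambda_{\rm Gauss}(\rho,\delta)\asymp\rho^{-10/3}+\delta^2\rho^{-6}.$$

A field with the least possible order of $\Lambda$ must therefore have margin $O(\rho^2)$. Keeping the margin fixed raises the cost from $\rho^{-2}$ to $\rho^{-6}$.

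The exponent $10/3$ comes from two competing costs. Gaussian excitation of width $\sigma$ and total weight near one contributes about $\sigma^{-2}$ to $\Lambda$. It also spreads a bump of width $\rho$, which acts like a margin $\sigma^2/\rho^2$ and costs $\sigma^4\rho^{-10}$. The two contributions balance at $\sigma=\rho^{5/3}$.

## 5 Conclusion

The integral that [3] keeps below one limits how many stimuli the field can resolve. Replacing the threshold in (1) by any larger constant would still leave a positive floor on the response distortion. Accurate fields can nevertheless be stable and exactly balanced. The balanced columnar fields achieve this through many lateral modes with gain just below one, each of which adds almost one to $\Lambda$.

Several limitations remain. The lower bounds concern responses and do not bound the best-matching distortion. Theorem 2(iii) and Corollary 2 give optimal equilibria of learning, but we do not prove that learning reaches them from random weights. The weights used in Theorem 3 are not claimed to be equilibria of learning. We also leave open whether Theorem 2(i) holds without dissipativity, and whether varying the inhibitory width changes the exponent $10/3$.

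## 6 Proof of the theoretical results

### 6.1 Proof of Lemma 1

Let $\delta>0$ be the margin. For any $t>0$, the solutions of (3) are the fixed points of $a\mapsto(a-t(a-Wa-I_s))_+$. The squared Lipschitz constant of this map is at most $1-2t\delta+t^2\|\mathrm{Id}-W\|^2$, which is below one for small $t$. There is thus a unique response $a$.

Put $u^*=Wa+I_s$, $y=u-u^*$ and $v=u_+-u_+^*$. Choose $\eta>0$ with $\eta\|W\|^2\le2\delta$, and set
$$V=\int_\Omega\int_{u^*(r)}^{u(r)}\big(z_+-u_+^*(r)\big)\,dz\,dr+\frac\eta2\|y\|^2.$$
Then $\frac\eta2\|y\|^2\le V\le\frac{1+\eta}2\|y\|^2$. Since $\langle v,y\rangle\ge\|v\|^2$,
$$\tau\dot V=\langle v+\eta y,\,Wv-y\rangle\le-\delta\|v\|^2-\eta\|y\|^2+\eta\|W\|\|y\|\|v\|\le-\frac\eta2\|y\|^2.$$
Global exponential stability follows. ∎

### 6.2 Proof of Theorem 1

The idea is to absorb the input into a single operator that does not depend on $s$.

Partition $S$ into $J=(3p)^m$ cubes of side $1/(3p)$. Their preimages under $w_f$ partition $\Omega$. Let $P$ average over each preimage of positive measure. This orthogonal projection preserves positivity and has rank at most $J$.

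On each preimage, $I_s$ varies by at most $1/3$. Where $I_s\ge8/9$, we therefore have $PI_s\ge I_s-\frac13\ge\frac58I_s$. At these points, (3) gives
$$Wa+I_s\le Wa+\tfrac85PI_s\le Wa+\tfrac85P(a-Wa)=Ta,$$
where
$$T=(\mathrm{Id}-P)W+\left(\tfrac85P-\tfrac35PW\right).$$
Hence $a\le|Ta|$ there. Let $k(r)$ be the squared $L_2$-norm of the row $T(r,\cdot)$ of the kernel of $T$. The Cauchy–Schwarz inequality gives (5).

The two summands of $T$ have orthogonal ranges, and $(4/5)^2+(3/5)^2=1$. Therefore
$$\begin{aligned}\int_\Omega k&\le\|(\mathrm{Id}-P)W\|_{HS}^2+\left(\tfrac45\cdot2\sqrt J+\tfrac35\|PW\|_{HS}\right)^2\\&\le\|(\mathrm{Id}-P)W\|_{HS}^2+4J+\|PW\|_{HS}^2=\Lambda+C_0.\end{aligned}$$

Choose $t_0>0$ such that $|x|\le t_0$ implies $|x|_p^p\le m/9$. Let $\beta(t)$ be the supremum of the $\mu$-masses of balls of radius $t$. For $t\le t_0$, (5) and Fubini's theorem yield
$$\int_S\int_{\{|w_f-s|\le t\}}\psi_s^2\,dr\,d\mu\le(\Lambda+C_0)\beta(t).$$
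Integrating the tail of the distribution of $|w_f-s|$, we obtain
$$D\ge\int_0^{t_0}2t\,\big(1-(\Lambda+C_0)\beta(t)\big)_+\,dt. \tag{9}$$
The last assertion follows from $\beta(t)\le C_\mu t^d$. ∎

### 6.3 Proof of Theorem 2

**Part (i).** We first show that most responses lie near a subspace of dimension at most about $n$. We then extract a codebook from that subspace. Constants are independent of $\Omega$, $w_l$ and $w_f$.

Put $h=n^{-1/d}$. We may assume $D\le Q_n\le C_\mu^2h^2$, since otherwise the claim holds. Summing over dyadic shells gives
$$\omega:=\sup_{x\in S}\int_S\frac{h^2\,d\mu(s)}{h^2+|x-s|^2}\le Ch^{\min\{d,2\}}\log(2/h).$$
For any $f\in L_2(\Omega)$, the Cauchy–Schwarz inequality gives
$$\langle\psi_s,|f|\rangle^2\le\Big(1+\frac{D_s}{h^2}\Big)\int_\Omega\frac{h^2f(r)^2\,dr}{h^2+|w_f(r)-s|^2}.$$
Applying it again in $s$, we get
$$\int_S\langle\psi_s,|f|\rangle\,d\mu\le C\sqrt\omega\,\|f\|. \tag{10}$$

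Let $\alpha_s=1-\langle\psi_s,W\psi_s\rangle\ge0$. Let $e$ be the constant function $|\Omega|^{-1/2}$, and put $g=(\mathrm{Id}-W)^*e$. Finally, let $\iota(s)=1-\max_{x\in S}|x-s|_p^p/m$. This function is positive except at the vertices of $S$, and $\iota(s)\le I_s\le1$. By (3),
$$\alpha_s=\frac{\langle\psi_s,I_s\rangle}{\|a_s\|}\le\frac{|\Omega|^{1/2}\langle\psi_s,e\rangle}{\|a_s\|},\qquad\langle\psi_s,g\rangle\ge\frac{\langle I_s,e\rangle}{\|a_s\|}\ge\frac{|\Omega|^{1/2}\iota(s)}{\|a_s\|}.$$
Thus $\iota(s)\alpha_s\le\langle\psi_s,e\rangle\langle\psi_s,g\rangle$, and (10) implies
$$\int_S\sqrt{\iota(s)\alpha_s}\,d\mu\le C\sqrt{\omega(1+\|W\|)}.$$
The right-hand side tends to zero as $n\to\infty$ if $\|W\|\le1$. It also does so if $d<4$, because $\|W\|\le\sqrt n=h^{-d/2}$ and $\min\{d,2\}>d/2$. Hence $\alpha_s\to0$ in $\mu$-probability, uniformly over the fields considered.

Fix $\eta\in(0,1)$ with $(1-\eta)^{-2}+2\eta\le1+\varepsilon$. Let $E$ be spanned by the eigenvectors of $(W+W^*)/2$ with eigenvalue at least $1-\eta$. Its dimension $N$ satisfies $N(1-\eta)^2\le\Lambda\le n$. Dissipativity gives
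$$\alpha_s\ge\eta\,\mathrm{dist}(\psi_s,E)^2.$$
In particular, $N\ge1$ for large $n$. For each $s$, there is then a unit vector $v_s\in E$ with $\|v_s-\psi_s\|\le2\sqrt{\alpha_s/\eta}$.

We now use the determinant argument of [7], phrased as determinantal sampling [10]. Let $e_1,\dots,e_N$ be an orthonormal basis of $E$. Draw $(r_1,\dots,r_N)\in\Omega^N$ with density $\det[e_i(r_j)]^2/N!$. Expanding the determinant shows that, for measurable $A\subset\Omega$,
$$\mathbb P(r_1,\dots,r_N\in A)=\det\Big[\int_Ae_ie_j\Big].$$
This Gram matrix has its eigenvalues in $[0,1]$, so its determinant is at most its smallest eigenvalue. That eigenvalue is at most $\int_Av_s^2$. Since $\int|v_s^2-\psi_s^2|\le2\|v_s-\psi_s\|$,
$$\mathbb P(r_1,\dots,r_N\in A)\le\int_A\psi_s^2+\xi_s,\qquad\xi_s=\min\{1,4\sqrt{\alpha_s/\eta}\}. \tag{11}$$

Form a random codebook $\mathcal C$ from $w_f(r_1),\dots,w_f(r_N)$ and $\lceil\eta n\rceil$ fixed points that cover the support of $\mu$ within distance $R=C_\mu\eta^{-1/d}h$. For large $n$, it has at most $(1+\varepsilon)n$ points. Apply (11) with $A=\{|w_f-s|>t\}$. For $\mu$-almost every $s$,
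$$\mathbb E\,\mathrm{dist}(s,\mathcal C)^2=\int_0^R2t\,\mathbb P(\mathrm{dist}(s,\mathcal C)>t)\,dt\le D_s+R^2\xi_s.$$
Integrating in $s$ gives $Q_{\lceil(1+\varepsilon)n\rceil}\le D+o(h^2)$. The left-hand side is at least a constant times $h^2$, which proves (i).

**Part (ii).** Consider (6) with weights $c_i$, and write $I_i$ for the input on column $i$. There is a unique $\theta\in[0,1]$ such that
$$\sum_i(I_i-\theta)_+=\chi\theta.$$
Set $x_i=(I_i-\theta)_+/\delta$. Then $\frac bn\sum_ix_i=\theta$ and $x_i=((1-\delta)x_i-\theta+I_i)_+$. Hence $\sum_ix_i\mathbf 1_{\Omega_i}$ is the response.

An active column has $I_i>\theta\ge\max_jI_j-\chi$, which is (7). Take an optimal codebook and $b=1-\delta$, and let $\delta\to0$. Then (7) gives $D\to Q_n$.

**Part (iii).** Take $b=1-\delta$, with $\delta$ chosen so that $\chi=Q_n/n$. The numbers $y_i=bx_i/n$ satisfy $\chi y_i=(I_i-\sum_jy_j)_+$. These are the optimality conditions for
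$$\Phi(I)=\max_{y\ge0}\Big\{\sum_iy_iI_i-\frac\chi2\sum_iy_i^2-\frac12\Big(\sum_iy_i\Big)^2\Big\}.$$
The objective is strongly concave, so $\Phi$ is continuously differentiable with gradient $y$. The potential $F(c)=\int_S\Phi(I)\,d\mu$ therefore satisfies
$$\nabla_{c_i}F=\frac2m\int_S(s-c_i)\,y_i\,d\mu.$$
Rule (4) reads $\dot c_i=\gamma(1-\delta)\int_S(s-c_i)x_i\,d\mu$. It is thus a fixed positive multiple of this gradient. Projecting the $c_i$ onto $S$ cannot decrease $F$. Hence $F$ attains its global maximum in $S^n$, and every maximizer there is an equilibrium.

At such a maximizer, put $z(s)=\min_i|c_i-s|_2^2/m\in[0,1]$. For any codebook in $S^n$,
$$(\max_iI_i)^2-\chi\le\frac{(\max_iI_i)^2}{1+\chi}\le2\Phi(I)\le(\max_iI_i)^2.$$
Comparing the maximizer with an optimal quantizer gives
$$\int_S(2z-z^2)\,d\mu\le2Q_n/m+\chi.$$
In particular, $\int z\,d\mu\to0$. The functions $z$ have a common Lipschitz constant, so they tend to zero uniformly on the compact support of $\mu$. It follows that $m\int z\,d\mu\le(1+o(1))Q_n$. Finally, (7) gives $D\le m\int z\,d\mu+m\chi$. ∎

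### 6.4 Proof of Corollary 2

Here $C_0=36$. Apply (9) with $t_0=2/9$ and $\beta(t)\le2t^2$ for the 1-norm, and with $t_0=\sqrt2/9$ and $\beta(t)\le\pi t^2$ for the Euclidean norm. In both cases the resulting integrand vanishes before $t_0$, and integration gives the stated bounds.

For the construction, let $\ell\ge2$ and $h=1/(2\ell)$. Use a balanced field whose columns have the weights
$$(ih,jh),\qquad1\le i,j\le2\ell-1,\quad i+j\text{ even}.$$
There are $n_\ell=\ell^2+(\ell-1)^2$ of them. The 1-norm balls of radius $h$ around these points tile the square, except for an area $O(h)$ on which the nearest weight is within $2h$. The mean of $|x|_1^2$ over such a ball is $h^2/2$. By (7), a small enough $\delta$ gives
$$D\le h^2/2+O(h^3)=(1+o(1))/(4n_\ell).$$
Since $n_{\ell+1}/n_\ell\to1$, this covers every large budget $n$.

It remains to make these weights stationary. Consider the corner weight $c=(h,h)$. Up to a null set, it is the unique nearest weight on $\{s\in[0,2h]^2:s_1+s_2<3h\}$, and it is not nearest elsewhere. As $\delta\to0$, its rescaled activity $y=bx/n_\ell\in[0,1]$ tends almost everywhere to $1-|s-c|_1/2$ on that set and to zero outside it.

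That set is a square centered at $c$ with its upper right corner removed. For small $\delta$, both coordinates of the activity-weighted centroid of this column are therefore less than $h$. By symmetry, the centroids of the four corner columns span a square that contains every $c_i$ in its interior.

For each $i$, the four vectors $\int(s-c_i)x_j\,ds$, with $j$ a corner column, thus positively span the plane. Choose $\pi_{ij}\ge0$ such that
$$(1-\delta)\int_S(s-c_i)x_i\,ds+\sum_{j\text{ corner}}\pi_{ij}\int_S(s-c_i)x_j\,ds=0.$$
Add the kernel $n_\ell\sum_{i,j}\pi_{ij}\mathbf 1_{\Omega_i}(r)\mathbf 1_{\Omega_j}(r')$ to both $w_e$ and $w_i$. This leaves $W$ and all responses unchanged, and makes the right-hand side of (4) vanish. ∎

### 6.5 Proof of Theorem 3

Below, $c$ and $C$ denote positive absolute constants, and $\rho$ is small.

**Lower bound for all kernels.** Choose $M\asymp\rho^{-2}$ pairs of stimuli $s_j,s_j'\in[1/4,3/4]^2$ with $|s_j-s_j'|_1=3\rho$, all $2M$ points being at least $3\rho$ apart. Their inputs are at least $1/4$. Their responses $a_j,a_j'$ are therefore nonzero, and they have disjoint supports. Define
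$$\delta_*=\inf\{1-\langle v,Wv\rangle:\ \|v\|=1,\ |\{v\ne0\}|\le2/M\}\ge\delta.$$

For at least $M/2$ indices, $v_j=a_j-a_j'$ has support of measure at most $2/M\le1/2$. For these indices, (3) gives
$$\delta_*\|v_j\|^2\le\langle v_j,v_j-Wv_j\rangle\le\langle v_j,I_{s_j}-I_{s_j'}\rangle\le\tfrac32\rho\sqrt{2/M}\,\|v_j\|.$$
Hence $\delta_*\|a_j\|\le C\rho^2$.

Outside the support of $a_j$, we have $Wa_j\le-1/4$, so $\|Wa_j\|\ge1/6$. Also, $\|a_j\|\le\|Wa_j\|+1\le7\|Wa_j\|$. The normalized $a_j$ are orthonormal, so
$$\Lambda\ge\sum_j\frac{\|Wa_j\|^2}{\|a_j\|^2}\ge c\,(\rho^{-2}+\delta_*^2\rho^{-6}). \tag{12}$$

**Upper bound for all kernels.** Choose $n\asymp\rho^{-2}$ weights that cover $S$ within distance $\rho/2$. Use (6) with margin $\delta'=\delta+\rho^2$ and $b=4n\delta'/\rho$. Then $\chi=\rho/4$, and (7) gives resolution $\rho$. Moreover,
$$\Lambda\le n+b^2\le C(\rho^{-2}+\delta^2\rho^{-6}).$$

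**Lower bound for Gaussian kernels.** Write $W=AG-K_iH$ with $A=2\pi\sigma^2K_e$. Here $G$ is convolution with the Gaussian probability density $g_\sigma$, restricted to $\Omega$, and $H$ has kernel $e^{-|r-r'|_2^2/2}$. Both operators are positive semidefinite.

We have $\|G\|_{HS}\asymp1/\sigma$ and $\langle G,H\rangle_{HS}\le1$. The cosine of the angle between $G$ and $H$ thus tends to zero with $\sigma$. It is continuous and less than one on $(0,1/2]$, so it is bounded away from one. Consequently,
$$\Lambda\asymp A^2/\sigma^2+K_i^2. \tag{13}$$

By (12), it suffices to prove $\Lambda\ge c\rho^{-10/3}$, and we may assume $\Lambda\le\rho^{-10/3}$. Inequality (12) also gives $\delta_*\le C\sqrt\Lambda\rho^3$. There is thus a unit vector $v$, with support of measure at most $C\rho^2$, such that
$$A\langle v,Gv\rangle\ge\langle v,Wv\rangle\ge1-C\sqrt\Lambda\,\rho^3\ge\tfrac12. \tag{14}$$
Since $\|v\|_{L_1}^2\le C\rho^2$, we have $\langle v,Gv\rangle\le\min\{1,C\rho^2/\sigma^2\}$. Together with (13) and (14), this gives
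$$\Lambda\ge c\,(\sigma^{-2}+\sigma^2\rho^{-4}),\qquad\text{and hence}\qquad c\rho^{5/3}\le\sigma\le C\rho^{1/3}. \tag{15}$$

The Fourier transform of $v$ is bounded by $C\rho$, so at least half of its energy lies at frequencies above $c/\rho$. As $g_\sigma$ has multiplier $e^{-\sigma^2|\xi|_2^2/2}$,
$$\langle v,Gv\rangle\le1-c\kappa,\qquad\kappa=\min\{1,\sigma^2/\rho^2\}. \tag{16}$$

We next use dissipativity to bound $A$. Fix a smooth nonzero $\zeta_0\ge0$ with compact support in $(0,1)^2$. Let $\varphi$ be the normalization in $L_2$ of $\zeta_0(r)\cos(\lambda r_1)$, where $\lambda=\rho^{-1/4}$. Then
$$\langle\varphi,G\varphi\rangle\ge1-\tfrac12\sigma^2\|\nabla\varphi\|^2\ge1-C\sigma^2\lambda^2.$$
Twenty integrations by parts give $\langle\varphi,H\varphi\rangle\le C\lambda^{-20}=C\rho^5$. By (13) and (15), it follows that $K_i\langle\varphi,H\varphi\rangle\le C\rho^{10/3}\le C\sigma^2$. Dissipativity now yields $A(1-C\sigma^2\lambda^2)\le1+C\sigma^2$.

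By (15), $\sigma^2\lambda^2\le C\rho^{1/6}\kappa$. Therefore $A\le1+C\rho^{1/6}\kappa$. Substituting this and (16) into (14) gives $\sqrt\Lambda\,\rho^3\ge c\kappa$ for small $\rho$. Finally, $\sigma^2\ge c/\Lambda$ and $\Lambda\rho^2\ge c$ imply $\kappa\ge c/(\Lambda\rho^2)$. Thus $\Lambda^{3/2}\ge c\rho^{-5}$, as required.

**Upper bound for Gaussian kernels.** Take $w_f(r)=r$ and
$$\sigma=\rho^{5/3},\qquad A=1-\delta,\qquad K_i=(\delta+\sigma^2/\rho^2)\,\rho^{-3}.$$
By (13), $\Lambda\le C(\rho^{-10/3}+\delta^2\rho^{-6})$. The operator $G$ is compact and satisfies $\langle v,Gv\rangle<\|v\|^2$ for $v\ne0$, so $\|G\|<1$. The margin therefore exceeds $\delta$. We prove that the resolution is $L\rho$ for an absolute constant $L\ge2$. Replacing $\rho$ by $\rho/L$ then finishes the proof.

Fix $s$, and let $B=\{r\in\Omega:|r-s|_1\le L\rho\}$. The fixed-point argument of Lemma 1, applied on $B$, gives $a\ge0$ supported in $B$ with $a=(Wa+I_s)_+$ on $B$. We show that this equation also holds outside $B$. The constants $C_1,C_2,C_3$ below do not depend on $L$.

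We first bound the inhibition $\theta=K_i\int a$ from below. Choose a square $r_0+[0,\rho]^2\subset\Omega$ containing $s$, and put $\phi(r)=\zeta_0((r-r_0)/\rho)$. This square lies in $B$, and on it $a-AGa\ge1-\rho-\theta$. Taylor's formula gives $|\phi-G\phi|\le C\sigma^2/\rho^2$. Therefore
$$(1-\rho-\theta)\int\phi\le\langle a,\phi-AG\phi\rangle\le C(\delta+\sigma^2/\rho^2)\int a=C\rho^3\theta.$$
Since $\int\phi=c\rho^2$, we obtain $\theta\ge1-C_1\rho$.

For $r\in\Omega$, put $t=|r-s|_1\in[0,2]$. Then $|r-s|_2^2\le\min\{t,t^2\}$. On $(0,2]$, the function $(1-e^{-\min\{t,t^2\}/2})/t$ is largest at $t=1$, where it is below $0.4$. For $r'\in B$, it follows that
$$e^{-|r-r'|_2^2/2}\ge1-0.4\,t-L\rho t-L^2\rho^2\ge1-0.45\,t-\rho,$$
provided $L\rho\le1/20$ and $L^2\rho\le1$. With $C_2=C_1+1$, the net input therefore satisfies
$$f:=I_s-K_iHa\le C_2\rho-t/20\quad\text{on }\Omega. \tag{17}$$

We now construct a barrier. Fix a smooth $\zeta\ge0$ supported in $\{|x|_1\le1\}$, with $\Delta\zeta=-4$ on $\{|x|_1\le1/2\}$. For instance, multiply $1-|x|_2^2$ by a cutoff. Put $R=L\rho$ and
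$$\bar a(r)=C_2\rho\,\frac{R^2}{\sigma^2}\,\zeta\Big(\frac{r-s}R\Big).$$
Taylor's formula gives, uniformly on $\mathbb R^2$,
$$g_\sigma*\bar a-\bar a=C_2\rho\Big[\tfrac12(\Delta\zeta)\Big(\frac{r-s}R\Big)+O(\sigma^2/R^2)\Big].$$
For small $\rho$, this is at most $-C_2\rho$ where $t\le R/2$, and at most $C_3\rho$ everywhere. Choose $L=40(C_2+C_3)$. Since $G\bar a\le g_\sigma*\bar a$, (17) gives
$$G\bar a+f\le\bar a\quad\text{on }\Omega.$$

We also have $a\le(Ga+f)_+$ on $\Omega$. Together these imply $(a-\bar a)_+\le G\big((a-\bar a)_+\big)$. Since $\|G\|<1$, it follows that $a\le\bar a$. Outside $B$, we conclude that
$$Wa+I_s=AGa+f\le G\bar a+f\le\bar a=0.$$
Thus $a$ is a response on all of $\Omega$, and by Lemma 1 it is the only one. It is supported in $B$, which proves resolution $L\rho$. ∎
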